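# An Isoperimetric Law for Robust Estimation of Diffusions on a Compact State Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the rate at which efficiency must be exchanged for robustness when the drift of a diffusion is estimated from frequent observations, some of which are replaced by outliers that may depend on the path. The diffusion is stationary and elliptic, has smooth coefficients and a known diffusion matrix, and lives on a compact manifold without boundary, of any dimension. The linear term of the maximum likelihood estimator is built from the line integral of a one-form $\omega$. Let $K$ be eight times the supremum, over closed curves, of the circulation of $\omega$ divided by the squared length, and suppose that $K>0$. We prove that the smallest asymptotic variance of a regular estimator with gross-error sensitivity at most $\gamma$ exceeds the maximum likelihood variance by $\exp\{-(1+o(1))\gamma/K\}$ as $\gamma\to\infty$. The same constant gives the leading increase of the local minimax mean squared error, over all estimators, for a small contamination radius. Finally, we treat continuous semimartingales on the same spaces, with known diffusion matrix and unknown bounded drift. Under a fraction $\epsilon\to0$ of outliers, the minimax error for the time-averaged line integral is $(K+o(1))\,\epsilon\log(1/\epsilon)$, provided the record has length at least $1/\epsilon$ and step at most $\epsilon^4$.

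**MSC:** 62F35, 62M05, 62C20, 58J65

**Keywords:** Diffusion processes, Gross-error sensitivity, Hampel's problem, Isoperimetric inequality, Replacement outliers, Stochastic line integrals.

## 1 Introduction

This paper studies how much efficiency robustness costs in a frequently observed diffusion. For independent data the question is Hampel's problem of minimizing the asymptotic variance under a bound on the gross-error sensitivity, and the solution is a clipped score; see Hampel et al. (1986) and Rieder (1994). Künsch (1984) carried this solution to autoregressions by bounding a conditional influence function. Martin and Yohai (1986) measured instead the effect of replacing observations, singly or in patches.

For diffusions, Yoshida (1988) constructed robust estimators from a continuous record. Our starting point is La Vecchia and Trojani (2010), who treat discretely observed scalar diffusions. They establish existence and uniqueness of the conditional influence function and find the best martingale estimating function with a given self-standardized bound. They name multivariate diffusions and semimartingales as open directions. Later work has concentrated on divergence-based estimators for high-frequency data: Lee and Song (2013) and Nakagawa and Shimizu (2026) in one dimension, and Barick (2026) in several.

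These results on discrete sampling concern estimating functions of two consecutive observations. They give no lower bound for other estimators. Moreover, when the time step $\Delta$ is small, a self-standardized bound guarantees only a drift bias of order $\epsilon\Delta^{-1/2}$ under a fraction $\epsilon$ of outliers. We ask what can be achieved, by any method, when the bias has to be of order $\epsilon$.

We work with smooth elliptic diffusions on a compact manifold without boundary, with known diffusion matrix, and we allow the outliers to depend on the path. The efficient estimator of a drift parameter is built from a Stratonovich integral $\int\omega\circ dX$. The answer turns out to depend on the model through the single number

$$K=8\sup_{\mathcal C}\frac{\left|\oint_{\mathcal C}\omega\right|}{\operatorname{length}(\mathcal C)^2},$$

where $\mathcal C$ ranges over closed curves. For $K>0$ we prove three results, each with matching upper and lower bounds.

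1. Among all regular estimators with sensitivity at most $\gamma$, the least excess variance is $\exp\{-(1+o(1))\gamma/K\}$ as $\gamma\to\infty$ (Theorem 6).
2. If a fraction $r/\sqrt T$ of a record of length $T$ is replaced, the local minimax mean squared error over all estimators exceeds the maximum likelihood variance $v_0$ by $(K+o(1))\sqrt{8v_0/\pi}\;r\log(1/r)$ as $r\to0$ (Theorem 7).
3. For semimartingales with unknown bounded drift, observed long and frequently enough, the minimax error for $T^{-1}\int_0^T\omega\circ dX$ is $(K+o(1))\epsilon\log(1/\epsilon)$ as $\epsilon\to0$ (Theorem 8).

We are not aware of earlier sharp bounds for these problems.

The least favorable contamination exchanges one half of a nearly extremal loop for the other half. The main difficulty is the converse, since an estimator has to withstand patches of all lengths at once without losing a constant factor. We overcome it by proving an isoperimetric inequality for sampled paths in the Hamming metric, and then extending the line integral from typical paths to all data sets.

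Several tools come from elsewhere. The extension formula is that of McShane (1934), whose use for lowering the sensitivity of a statistic is familiar in differential privacy (Kasiviswanathan et al., 2013). Polygonal approximation of iterated integrals is standard in large deviations (Ledoux et al., 2002), and averaging over sampling lags appears in volatility estimation (Zhang, 2006). Our notion of sensitivity is a local version of the empirical sensitivity that Iverson et al. (2026) study for a Gaussian mean.

Section 2 sets out the model and the constant $K$. Section 3 constructs the estimator and states its optimality. Section 4 treats semimartingales and two examples, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Robustness for Frequently Observed Diffusions

### 2.1 Setting

Let $X$ be a diffusion on a Riemannian manifold $\mathcal S$ with distance $d$ and generator

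$$\mathcal L_\theta=\tfrac12\operatorname{div}\nabla+\langle b_\theta,\nabla\rangle,\qquad\theta\in\Theta\subset\mathbb R^p.\tag{2.1}$$

Every smooth elliptic diffusion has this form once the inverse of its diffusion matrix is taken as the metric. In particular, (2.1) covers elliptic stochastic differential equations with periodic coefficients, viewed on a torus. The clean sample is $\mathbf X=(X(0),X(\Delta),\dots,X(n\Delta))$, and $T=n\Delta$.

**Assumption 1** (I.) $\mathcal S$ is smooth, compact, connected and without boundary, and its metric is known. (II.) $\Theta$ is bounded and open, and $b_\theta(x)$ is smooth on a neighborhood of $\bar\Theta\times\mathcal S$. The process is stationary with invariant law $\mu_\theta$. On $\bar\Theta$, the map $\theta\mapsto b_\theta$ is injective and the matrix $\mathcal I_{jk}(\theta)=\int\langle\partial_jb_\theta,\partial_kb_\theta\rangle\,d\mu_\theta$ is nonsingular. (III.) $T\to\infty$ and $\Delta\to0$.

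No relation between the rates of $T$ and $\Delta$ is imposed. We estimate $c'\theta$ for a fixed $c\neq0$. Put

$$\omega_\theta=\sum_j(\mathcal I(\theta)^{-1}c)_j\langle\partial_jb_\theta,\cdot\rangle,\qquad q_\theta=\tfrac12\operatorname{div}\omega_\theta+\omega_\theta(b_\theta).$$

The subscript is dropped at the true value $\theta_0\in\Theta$, and $\omega[s,t]$ stands for $\int_s^t\omega\circ dX$.

By Girsanov's theorem, the log-likelihood ratio of the continuous record at $\theta_0+h/\sqrt T$ is $h'\Lambda_T-\frac12h'\mathcal Ih+o_P(1)$, with $\Lambda_T\Rightarrow N(0,\mathcal I)$. The linear term of the maximum likelihood estimator of $c'\theta$ is

$$Z_T=c'\mathcal I^{-1}\Lambda_T=\frac{M(T)}{\sqrt T},\qquad M(t)=\omega[0,t]-\int_0^tq(X(s))\,ds.\tag{2.2}$$

Here $M$ is a martingale, and $Z_T$ has variance $v_0=c'\mathcal I^{-1}c$.

### 2.2 Infinitesimal Robustness

For $x,y\in\mathcal S^{n+1}$ let $\bar d(x,y)=n^{-1}\#\{i:x_i\ne y_i\}$. The neighborhood $\mathcal U(\epsilon)$ consists of all random samples $\mathbf Y$, defined jointly with $X$, such that $\bar d(\mathbf X,\mathbf Y)\le\epsilon$ almost surely. The outliers may thus be isolated or patchy, and their positions and values may depend on the path. An estimator $\hat\vartheta$ is a sequence of Borel functions of the sample.

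**Definition 2** (I.) The *gross-error sensitivity* of $\hat\vartheta$ at $\theta_0$ is $\limsup_{r\downarrow0}B(r)/r$, where

$$B(r)=\sup_{H>0}\ \limsup_{T\to\infty}\ \sup_{\mathbf Y\in\mathcal U(r/\sqrt T)}E_{\theta_0}\min\{H,\sqrt T|\hat\vartheta(\mathbf Y)-\hat\vartheta(\mathbf X)|\}.$$

(II.) The estimator is *regular* if $\sqrt T(\hat\vartheta(\mathbf X)-c'\theta_T)$ has the same limit law under $\theta_T=\theta_0+h/\sqrt T$ for all $h$.

(III.) $V(\gamma)$ is the infimum of the second moment of that law, over regular estimators with sensitivity at most $\gamma$.

Finding $V(\gamma)$ is Hampel's problem, with no restriction on the form or the memory of the estimator.

### 2.3 The Isoperimetric Constant

**Definition 3** For a smooth one-form $\omega$, let

$$K(\omega)=8\sup_{\mathcal C}\left|\oint_{\mathcal C}\omega\right|\Big/\operatorname{length}(\mathcal C)^2,$$

over piecewise smooth closed curves of positive length.

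Fix a smooth embedding $g$ of $\mathcal S$ in a Euclidean space, and write $\omega=f\cdot dg$ with $f$ smooth and linear in $\omega$. Subtracting a constant from $f$ does not change a circulation, so $K(\omega)\le8\operatorname{Lip}(f)\operatorname{Lip}(g)$. Hence $K$ is a finite seminorm.

The constant vanishes precisely when $\omega$ is exact. This is the case in models with gradient drifts, where (2.2) is a time average of a bounded function plus a boundary term. Our subject is the case $K>0$, in which the efficient estimator has to use the circulation of the path.

The following heuristic explains the definition. Take a loop of length $L$ and circulation $A$. The process runs along one half of it in a short time $\tau$ with probability about $\exp\{-L^2/(8\tau)\}$. Replacing that piece by the other half changes the line integral by $A$, at a cost of $\tau$ units of corrupted time. An estimator with sensitivity $\gamma$ cannot follow the likelihood on such pieces once $\tau<A/\gamma$. It therefore loses about $\exp\{-\gamma L^2/(8A)\}$.

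## 3 Optimal Robust Estimators

### 3.1 A Line Integral with Bounded Sensitivity

For $\beta_0\ge0$, let $\mathcal X(\beta_0)$ be the class of continuous adapted $\mathcal S$-valued processes such that

$$\phi(X(t))-\int_0^t\{\tfrac12\operatorname{div}\nabla\phi+\langle\beta(s),\nabla\phi\rangle\}(X(s))\,ds$$

is a martingale for every smooth $\phi$, for some progressively measurable drift with $|\beta(s)|\le\beta_0$. Neither stationarity nor the Markov property is required.

Our building block is the trapezoidal rule $G(x,y)=\frac12(f(x)+f(y))\cdot(g(y)-g(x))$. There is a constant $C_0$ such that

$$|G(x,y)+G(y,z)-G(x,z)|\le C_0\,d(x,y)d(y,z),\qquad\Big|G(x,y)-\int_{[x,y]}\omega\Big|\le C_0\,d(x,y)^2\tag{3.1}$$

for every minimizing geodesic $[x,y]$. Indeed, the first difference equals $\frac12\{(f(y)-f(x))\cdot(g(z)-g(y))-(f(z)-f(y))\cdot(g(y)-g(x))\}$. The second bound holds because $f$ and $g$ are Lipschitz.

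Fix $\eta\in(0,1/4)$, an integer $N\ge6$ and a tuning constant $a>0$. Put $m=\lceil e^{3a}\rceil$ and $\delta=1/m$. We define a function of $x=(x_0,\dots,x_m)\in\mathcal S^{m+1}$ in three stages.

**Averaging over lags.** For an interval $I=\{i,\dots,j\}\subset\{0,\dots,m\}$ write $|I|=j-i$ and $\tau_I=|I|\delta$. Let $x^I$ be the doubly infinite sequence that equals $x$ on $I$, equals $x_i$ before $I$, and equals $x_j$ after $I$. For $\ell\in\{1,2,4,\dots,2^{N-1}\}$ set

$$S_I^\ell(x)=\frac1\ell\sum_{k\in\mathbb Z}G(x^I_k,x^I_{k+\ell}),\qquad S^\ell=S^\ell_{\{0,\dots,m\}},\qquad S=\frac1N\sum_\ell S^\ell.$$

**Penalty.** A *run* $Q$ is a set of consecutive multiples of some $2^s$, $s\ge0$, in $\{0,\dots,m\}$, with between $1$ and $N$ steps. Let $\tau_Q$ be $\delta$ times its span, and let $L_Q(x)$ be the sum of the distances $d(x_k,x_{k'})$ over its steps.

If $|I|\ge N$, take the least $s\ge0$ with $N2^s\ge|I|$, so that $2^s\le2|I|/N$. The multiples of $2^s$ in $I$ form a run $Q(I)$. Together with the endpoints of $I$, they are the *vertices* of $I$. With sums taken over consecutive vertices $k<k'$, put

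$$R_I^\ell(x)=\Big|S_I^\ell(x)-\sum G(x_k,x_{k'})\Big|+C_0\sum d(x_k,x_{k'})^2.$$

The penalty is

$$D(x)=\sum_\ell\sum_{I:\,|I|\ge N\ell}\Big(R_I^\ell(x)-\frac{a\tau_I}{\sqrt N}\Big)_++\frac K2\sum_Q\big(L_Q(x)^2-2a\tau_Q\big)_+.\tag{3.2}$$

**Extension.** Let $\mathcal H=\{x:d(x_i,x_j)^2\le32a\delta|i-j|\text{ for all }i,j\}$, and

$$F_0(x)=\inf_{y\in\mathcal H,\ y_0=x_0,\ y_m=x_m}\big[S(y)+D(y)+(K+\eta)a\delta\,\#\{k:x_k\ne y_k\}\big].\tag{3.3}$$

Finally, $F$ is $F_0$ truncated to $[-a^{2/3},a^{2/3}]$. We write $\operatorname{osc}_kF$ for the largest change in $F$ that can be produced by altering $x_k$ alone.

**Proposition 4** *Let Assumption 1 (I.) hold, and fix $\omega$, $\beta_0$ and $\eta$. There are $N$ and $a_0$ such that, for all $a\ge a_0$, the function $F$ is Borel and has the following properties.*

*(I.) $\sum_{k=0}^m\operatorname{osc}_kF\le(K+2\eta)a$.*

*(II.) For every $X\in\mathcal X(\beta_0)$, every $\delta'\in(0,\delta]$ and $j=1,2$,*

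$$E\big|F(X(0),X(\delta'),\dots,X(m\delta'))-\omega[0,m\delta']\big|^j\le e^{-(1-\eta)a}.$$

*(III.) Under Assumption 1 (II.), the same $C_0$, $N$ and $a_0$ serve for all $\omega_\theta$, $\theta\in\bar\Theta$. The resulting $F_\theta$ is Lipschitz in $\theta$ for the supremum norm.*

### 3.2 The Estimator

Let $\nu=\lfloor\delta/\Delta\rfloor$. The sliding average of a function $\psi$ on $\mathcal S^{m+1}$ is

$$\bar\psi(y)=\frac1{n-m\nu+1}\sum_{i=0}^{n-m\nu}\psi(y_i,y_{i+\nu},\dots,y_{i+m\nu}).$$

Each observation occurs at most once in each argument. Hence, for all $x,y\in\mathcal S^{n+1}$,

$$|\bar F(y)-\bar F(x)|\le\frac T{T-1}(K+2\eta)a\,\bar d(x,y).\tag{3.4}$$

The estimator is obtained from the data $y$ as follows, with $\beta_0=\sup|b_\theta|$.

1. Compute the preliminary moment estimator $\tilde\theta=\tilde\theta(y)$ described in Appendix A.3.
2. Put $\psi_\theta(x)=F_\theta(x)-q_\theta(x_0)$ and $e_\Delta(\theta)=E_\theta\bar\psi_\theta(\mathbf X)$.
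3. Set $\hat\vartheta_a(y)=c'\tilde\theta+\bar\psi_{\tilde\theta}(y)-e_\Delta(\tilde\theta)$.

The procedure does not use $\theta_0$.

**Proposition 5** *Let Assumption 1 hold, and fix $\theta_0\in\Theta$ and $\eta$. For all large $a$, the estimator $\hat\vartheta_a$ is regular. Its limit law is centered normal with variance at most $v_0+Ce^{-(1-\eta)a}$, where $C$ does not depend on $a$. For every $r>0$,*

$$\sup_{y:\ \bar d(\mathbf X,y)\le r/\sqrt T}\sqrt T\,|\hat\vartheta_a(y)-\hat\vartheta_a(\mathbf X)|\le(K+3\eta)a\,r+o_P(1).\tag{3.5}$$

### 3.3 Optimality

No regular estimator improves on the exponent in Proposition 5.

**Theorem 6** *Let Assumption 1 hold and let $K=K(\omega_{\theta_0})>0$. Then*

$$\lim_{\gamma\to\infty}\frac1\gamma\log\{V(\gamma)-v_0\}=-\frac1K.$$

For comparison, in the standard normal location model the clipped score with range $\gamma$ loses $\exp\{-(1+o(1))\gamma^2/8\}$. In the present setting the exponent is linear in $\gamma$.

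### 3.4 Selection of the Tuning Constant

Suppose that the contamination radius $r$ is given. With $\theta_T=\theta_0+h/\sqrt T$, define the local minimax mean squared error by

$$\mathcal R(r)=\inf_{\hat\vartheta}\ \sup_{H>0}\ \limsup_{T\to\infty}\ \sup_{|h|\le H}\ \sup_{\mathbf Y\in\mathcal U(r/\sqrt T)}E_{\theta_T}\min\{H,T(\hat\vartheta(\mathbf Y)-c'\theta_T)^2\}.$$

The infimum is over all estimators, regular or not.

**Theorem 7** *Under the conditions of Theorem 6, as $r\downarrow0$,*

$$\mathcal R(r)=v_0+(K+o(1))\sqrt{8v_0/\pi}\;r\log(1/r).$$

The choice $a=\log(1/r)/(1-\eta)$ attains the second term up to a factor $1+O(\eta)$. This choice does not depend on the model.

## 4 Applications

### 4.1 Currents of Semimartingales

For a smooth one-form $\omega$, the *current* $\mathcal J_T=\omega[0,T]/T$ measures a rate of winding or of swept area; see Flandoli et al. (2005). We now drop the parametric model and consider

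$$\mathcal M(\epsilon,T,\Delta)=\inf_{\hat{\mathcal J}}\ \sup_{X\in\mathcal X(\beta_0)}\ \sup_{\mathbf Y\in\mathcal U(\epsilon)}E|\hat{\mathcal J}(\mathbf Y)-\mathcal J_T|,$$

with the infimum over all Borel functions of the sample. Here $K$ determines the first-order term of the risk.

**Theorem 8** *Let Assumption 1 (I.) hold, and fix $\beta_0>0$ and a smooth one-form with $K=K(\omega)>0$. If $\epsilon\to0$ with $T\ge1/\epsilon$ and $\Delta\le\epsilon^4$, then*

$$\mathcal M(\epsilon,T,\Delta)=(K+o(1))\,\epsilon\log(1/\epsilon).$$

The constant is the same for every drift bound $\beta_0>0$.

### 4.2 Two Examples

**Angular velocity on the circle.** Let $dX=\theta\,dt+dW$ modulo $2\pi$. Then $\omega=dx$ and $v_0=1$. A loop with winding number $k$ has circulation $2\pi k$ and length at least $2\pi|k|$, so $K=4/\pi$. Therefore

$$V(\gamma)=1+e^{-(\pi/4+o(1))\gamma}.$$

In the setting of Theorem 8, the minimax error for the average angular velocity is $(4/\pi+o(1))\epsilon\log(1/\epsilon)$.

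**Rotation of the sphere.** On the unit sphere in $\mathbb R^3$ let $b_\theta(x)=\theta(-x_2,x_1,0)$. The invariant law is uniform for every $\theta$, so time averages of functions of the state cannot identify the parameter. Here $v_0=3/2$ and $\omega=\frac32(x_1dx_2-x_2dx_1)$.

The planar isoperimetric inequality, applied to the projection of a loop of length $L$, gives $|\oint(x_1dx_2-x_2dx_1)|\le L^2/(2\pi)$. Every circle of latitude gives equality. Hence $K=6/\pi$ and

$$V(\gamma)=\tfrac32+e^{-(\pi/6+o(1))\gamma}.$$

## 5 Conclusions

For frequently observed elliptic diffusions on a compact manifold, one isoperimetric constant governs the high-efficiency end of Hampel's problem, the minimax cost of light contamination, and the robust recovery of currents.

The results have definite limits. Theorem 6 gives the exponent of $V(\gamma)-v_0$, and the value of $V$ at a fixed $\gamma$ remains open. The minimization (3.3) proves attainability but is not a practical algorithm. The lower bounds use outliers that depend on the path, and exogenous outliers may cost less. Noncompact state spaces and unknown diffusion coefficients are not covered.

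## APPENDIX A: Proofs

### Appendix A.1. Preliminaries

We use the following known facts about the transition density $p_t$ on a compact manifold.

* **(H1)** For Brownian motion, $\kappa<1$ and $t\le1$, we have $p_t(x,y)\le C_\kappa t^{-\dim\mathcal S/2}e^{-\kappa d(x,y)^2/(2t)}$ (Li and Yau, 1986).
* **(H2)** For a smooth drift, $p_t$ is smooth and positive, and $2t\log p_t(x,y)\to-d(x,y)^2$ as $t\to0$, uniformly on a neighborhood of the diagonal (Varadhan, 1967; Molchanov, 1975).
* **(H3)** For Brownian motion and $t\le1$, we have $|\nabla\log p_t|\le C/t$ in each variable, and the semigroup multiplies Lipschitz constants by at most $C$ (Hsu, 2002).

Under Assumption 1, transition and invariant densities are smooth in $\theta$, and Doeblin's condition gives exponential $\phi$-mixing. In particular, if $\xi_t$ depends only on the path within a bounded distance of time $t$, then

$$\operatorname{Var}\Big(T^{-1/2}\int_0^T\xi_t\,dt\Big)\le C\sup_tE\xi_t^2.\tag{1}$$

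Contiguity and Le Cam's third lemma are used as in van der Vaart (1998).

Put $\alpha(s,t)=\omega[s,t]-G(X(s),X(t))$ and $d(s,t)=d(X(s),X(t))$.

**Lemma 9** *The following bounds hold uniformly over $\mathcal X(\beta_0)$.*

*(I.) For $\kappa<1$ and $0<t-s\le1$, $E[\exp\{\kappa d(s,t)^2/(2(t-s))\}\mid\mathcal F_s]\le C_\kappa$.*

*(II.) Partition an interval of length at most $\tau\le1$ with mesh at most $2\tau/N$. Let $W$ be the sum of $|\alpha|+d^2$ over the pieces. Then $E(W-z)_+\le C_Ne^{-c_0Nz/\tau}$ for $z\ge0$, where $c_0>0$ does not depend on $N$.*

*(III.) For any partition of an interval of length at most one, $E(\sum\alpha)^2\le C\cdot\mathrm{mesh}$.*

*Proof.* For Brownian motion, (I.) follows from (H1) with a larger $\kappa$. The Girsanov density of a bounded drift has bounded conditional moments of every order on unit intervals. Hölder's inequality then gives (I.) in general.

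Integration by parts gives

$$\alpha(s,t)=\frac12\int_s^t\big\{(f(X)-f(X(s)))\cdot dg(X)-(g(X)-g(X(s)))\cdot df(X)\big\}.$$

The integral may be read in Itô's sense, because the two corrections cancel. Its martingale part has bracket at most $C\int_s^td(s,u)^2du$, and its drift part is at most $C\int_s^td(s,u)\,du$.

By (I.), the conditional $L^k$ norm of $d(s,u)$ is at most $C\sqrt{k(u-s)}$. The Burkholder–Davis–Gundy inequality for continuous martingales, whose constant is $O(\sqrt k)$, then bounds the conditional $L^k$ norm of $|\alpha|+d^2$ by $Ck(t-s)$ for $k\ge2$. Also $|E[\alpha\mid\mathcal F_s]|\le C(t-s)^{3/2}$. Splitting $\sum\alpha$ into martingale differences and conditional means proves (III.).

The moment bound gives $E[\exp\{2c_0(|\alpha|+d^2)/(t-s)\}\mid\mathcal F_s]\le2$ for some $c_0>0$. Apply Jensen's inequality with the exponent $N(t-s)/(2\tau)\le1$, and condition successively. This yields $Ee^{c_0NW/\tau}\le2^{N/2}$, which implies (II.). $\square$

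### Appendix A.2. Proof of Proposition 4

*Step 1: an isoperimetric inequality in the Hamming metric.* We claim that, for $N$ large and all $x,y\in\mathcal H$ with $x_0=y_0$ and $x_m=y_m$,

$$|S(x)-S(y)|\le(K+\eta)a\delta\,\#\{k:x_k\ne y_k\}+D(x)+D(y).\tag{2}$$

In this step $C$ depends on neither $a$ nor $N$.

Split the set where $x$ and $y$ differ into maximal blocks, and add to each block its two neighbors. This gives intervals $I$ with disjoint interiors. On each of them, $x$ and $y$ agree at the endpoints and differ at $|I|-1\ge|I|/2$ sites.

Pass from $x$ to $y$ by changing one block at a time. Any two blocks are separated by a site of agreement. Hence every intermediate sequence $z$ satisfies $d(z_i,z_j)^2\le64a\delta|i-j|$. Let $z$ and $z'$ be the sequences before and after the change on $I=\{i,\dots,j\}$, extended as constants outside $\{0,\dots,m\}$.

Consider first the lags $\ell>|I|/N$. Two applications of (3.1) give

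$$\begin{aligned}&|G(z_k,z_{k+\ell})-G(z'_k,z'_{k+\ell})+G(z_{k+\ell},z'_{k+\ell})-G(z_k,z'_k)|\\&\qquad\le C_0\{d(z_k,z_{k+\ell})\,d(z_{k+\ell},z'_{k+\ell})+d(z_k,z'_k)\,d(z'_k,z'_{k+\ell})\}.\end{aligned}$$

The last two terms on the left cancel when we sum over $k$. The distance $d(z_k,z'_k)$ vanishes off $I$ and is at most $C\sqrt{a\tau_I}$ on $I$. Thus

$$|S^\ell(z)-S^\ell(z')|\le Ca\tau_I\sqrt{|I|/\ell}.$$

The sum of these bounds over the dyadic $\ell>|I|/N$ is at most $C\sqrt N\,a\tau_I$.

Now let $\ell\le|I|/N$. Fewer than $\ell$ pairs $(k,k+\ell)$ straddle a given site. Cutting them at $i$ and $j$ and using (3.1), we obtain

$$S^\ell(z)=S^\ell_{\{0,\dots,i\}}(z)+S^\ell_I(z)+S^\ell_{\{j,\dots,m\}}(z)+O(a\ell\delta).$$

The same holds for $z'$, with the same outer terms. The error terms add up to at most $Ca\tau_I$ over these lags.

It remains to compare $S_I^\ell(x)$ and $S_I^\ell(y)$. Join the values of $x$ at the vertices of $I$ by minimizing geodesics, and do the same for $y$. The two polygons, of lengths $l_x$ and $l_y$, form a closed curve. By Definition 3 and (3.1),

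$$|S^\ell_I(x)-S^\ell_I(y)|\le\frac K4(l_x^2+l_y^2)+R^\ell_I(x)+R^\ell_I(y).$$

Each polygon consists of the steps of $Q=Q(I)$ and at most two further edges. Since $x\in\mathcal H$, we have $l_x\le L_Q(x)+16\sqrt{a\tau_I/N}$, and hence

$$l_x^2\le(1+N^{-1/2})L_Q(x)^2+CN^{-1/2}a\tau_I.$$

The same holds for $y$. As $\tau_Q\le\tau_I$, it follows that $|S^\ell_I(x)-S^\ell_I(y)|$ is at most $(K+CN^{-1/2})a\tau_I$ plus the terms of $D(x)$ and $D(y)$ indexed by $(\ell,I)$ and by $Q(I)$. In this case $|I|\ge N$, so $\tau_I\le(|I|-1)\delta N/(N-1)$.

Average over the $N$ lags. Apart from penalty terms, the change on $I$ contributes at most $(K+CN^{-1/2})a\delta(|I|-1)$. Different intervals have different runs, so each penalty term receives total weight at most one. This proves (2) for large $N$.

*Step 2: the extension.* If $32a\ge(\operatorname{diam}\mathcal S)^2$, the constraint set in (3.3) contains a sampled geodesic and so is nonempty. The objective is lower semicontinuous on a compact set of pairs $(x,y)$. Therefore $F_0$ is lower semicontinuous, and $F$ is Borel.

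For $x\in\mathcal H$, the choice $y=x$ gives $F_0\le S+D$, while (2) gives $F_0\ge S-D$. Thus

$$|F_0-S|\le D\quad\text{on }\mathcal H.\tag{3}$$

By (3.3), $\operatorname{osc}_kF\le(K+\eta)a\delta$ for $0<k<m$. The truncation bounds each of the two remaining oscillations by $2a^{2/3}$. This proves (I.) for large $a$.

*Step 3: the penalty is small.* Let $x_k=X(k\delta')$. From here on, constants may depend on $N$ but not on $a$. Lemma 9 (I.) with $\kappa=1/2$ gives

$$P(x\notin\mathcal H)\le Cm^2e^{-8a}\le Ce^{-2a}.$$

Let $|I|\ge N\ell$. The quantity $S_I^\ell$ is the mean of $\ell$ trapezoidal sums over partitions of $I$. These partitions, and the partition by vertices, have time mesh at most $2\tau_I/N$. Compare each sum with the stochastic integral over the same interval. This bounds $R_I^\ell$ by $2+C_0$ times a convex combination of variables $W$ as in Lemma 9 (II.). By convexity,

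$$E(R_I^\ell-a\tau_I/\sqrt N)_+\le C\exp\{-c_0\sqrt N\,a/(2+C_0)\}\le Ce^{-8a},$$

once $N$ is large enough. We now fix $N$. The first sum in (3.2) has $O(m^2)$ terms, so its mean is $O(e^{-2a})$.

For a run with step $2^s$, the Cauchy–Schwarz inequality gives $L_Q^2/\tau_Q\le\sum d^2/(2^s\delta')$, the sum being over its steps. Lemma 9 (I.) yields $E\exp\{\kappa L_Q^2/(2\tau_Q)\}\le C_\kappa^N$, and hence

$$E(L_Q^2-2a\tau_Q)_+\le C\tau_Qe^{-\kappa a}.$$

For each $s$ the $\tau_Q$ sum to $O(N^2)$, and there are $O(a)$ values of $s$. Therefore $ED\le Cae^{-\kappa a}$.

*Step 4: conclusion.* Write $\Omega=\omega[0,m\delta']$, and let $\Omega'$ be its truncation at $\pm a^{2/3}$. Lemma 9 (III.) gives $E|S-\Omega|\le C\sqrt\delta$. With (3),

$$E|F-\Omega'|\le ED+E|S-\Omega|+2a^{2/3}P(x\notin\mathcal H)\le Cae^{-\kappa a}.$$

Moreover, $|F-\Omega'|^2\le2a^{2/3}|F-\Omega'|$. The variable $\Omega$ is a martingale with bounded bracket plus a bounded term, so $E|\Omega-\Omega'|^2\le C\exp(-a^{4/3}/C)$. Taking $\kappa=1-\eta/2$ proves (II.) for large $a$.

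All constants depend on $\omega$ only through a bound on the $C^2$ norm of $f$. The set $\mathcal H$ does not depend on $\theta$. The quantities $S$, $D$ and $K$ are Lipschitz in $\theta$, uniformly in $y$. This proves (III.). $\square$

### Appendix A.3. Proof of Proposition 5

*Sliding averages.* Let $\psi$ be a bounded Borel function of finitely many observations, whose lags converge to distinct times in $[0,1]$. Let $\psi_t$ be its value at the limiting lags, started at time $t$.

The joint densities of these observations are uniformly bounded. Approximation by continuous functions therefore shows that $\psi$ is $L^2$-continuous in the observation times. By (1),

$$\sqrt T(\bar\psi-E\bar\psi)=T^{-1/2}\int_0^T(\psi_t-E\psi_t)\,dt+o_P(1).\tag{4}$$

Such averages are jointly asymptotically normal with $\Lambda_T$, by the central limit theorem for mixing sequences. Under $\theta_0+h/\sqrt T$, the left side of (4) has bounded variance and its mean tends to $h'\nabla_\theta E_\theta\psi_0$. Le Cam's third lemma thus identifies its limiting covariance with $\Lambda_T$ as $\nabla_\theta E_\theta\psi_0$.

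*The preliminary estimator.* Consider the moments $E_\theta\phi(X(0),X(t))$ with $\phi$ smooth and $0<t\le1$. They determine the generator, so they separate the points of $\bar\Theta$.

Suppose that a direction $h$ annihilates the derivatives of all these moments at $\theta$. Then $\partial_h\mu_\theta=0$. Differentiating at $t=0$ gives $\int\phi_1\langle\partial_hb_\theta,\nabla\phi_2\rangle\,d\mu_\theta=0$ for all smooth $\phi_1,\phi_2$. Hence $\partial_hb_\theta=0$, and so $h=0$.

By compactness, finitely many moments have an injective derivative on $\bar\Theta$. They separate all sufficiently close pairs of parameters, and finitely many further moments separate the remaining pairs.

Round the lags of these moments to multiples of $\Delta$. Let $\mathsf m_\Delta(\theta)$ be the resulting vector of moments and $\bar\phi(y)$ its sample version. Define $\tilde\theta(y)$ as a measurable minimizer of $|\bar\phi(y)-\mathsf m_\Delta(\theta)|$ over $\bar\Theta$. The maps $\mathsf m_\Delta$ converge in $C^2$ to an embedding. Consequently, with $\mathsf B$ the pseudoinverse of its derivative at $\theta_0$,

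$$\tilde h(y):=\sqrt T(\tilde\theta(y)-\theta_0)=\mathsf B\sqrt T(\bar\phi(y)-\mathsf m_\Delta(\theta_0))+o(1),$$

uniformly over the $y$ for which $\sqrt T(\bar\phi(y)-\mathsf m_\Delta(\theta_0))$ stays bounded. It follows that $\tilde h(\mathbf X)$ is asymptotically normal, and that its limiting covariance with $\Lambda_T$ is the identity. Also $|\tilde h(y)-\tilde h(\mathbf X)|\le Cr+o_P(1)$, uniformly over $\bar d(\mathbf X,y)\le r/\sqrt T$.

*The correction step.* Put

$$\xi_t=F(X(t),X(t+\delta),\dots,X(t+1))-\omega[t,t+1],\qquad\Xi_T=T^{-1/2}\int_0^T(\xi_t-E\xi_t)\,dt.$$

By (1) and Proposition 4 (II.), $E\Xi_T^2\le Ce^{-(1-\eta)a}$. By (2.2) and (4),

$$\sqrt T(\bar\psi_{\theta_0}(\mathbf X)-e_\Delta(\theta_0))=Z_T+\Xi_T+o_P(1).$$

Let $\dot e$ be the gradient of $\theta\mapsto E_\theta\psi_{\theta_0}$ at $\theta_0$, computed at the limiting lags. Then $\dot e=c+\lim\operatorname{Cov}(\Xi_T,\Lambda_T)$, so $|\dot e-c|^2\le Ce^{-(1-\eta)a}$.

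Let $\theta=\theta_0+h/\sqrt T$ with $h$ bounded. By Proposition 4 (III.), $\sqrt T(\psi_\theta-\psi_{\theta_0})$ is bounded and Lipschitz in $h$, uniformly in $T$. Its centered sliding average tends to zero for each $h$ by (1), and therefore uniformly in $h$. Smoothness of the densities gives $\sqrt T(E_\theta-E_{\theta_0})\bar\psi_\theta\to\dot e'h$, again uniformly.

Substitute $h=\tilde h(y)$. Uniformly over $\bar d(\mathbf X,y)\le r/\sqrt T$,

$$\sqrt T(\hat\vartheta_a(y)-c'\theta_0)=Z_T+\Xi_T+(c-\dot e)'\tilde h(y)+\sqrt T\{\bar\psi_{\tilde\theta(y)}(y)-\bar\psi_{\tilde\theta(y)}(\mathbf X)\}+o_P(1).$$

For $y=\mathbf X$, the term $\Xi_T+(c-\dot e)'\tilde h(\mathbf X)$ is asymptotically uncorrelated with $\Lambda_T$, and its limiting variance is at most $Ce^{-(1-\eta)a}$. This gives regularity and the variance bound.

For general $y$, apply (3.4) and the continuity of $K(\omega_\theta)$. The left side of (3.5) is at most $\{(K+2\eta)a+C\}r+o_P(1)$, with $C$ independent of $a$. This proves (3.5) for large $a$. $\square$

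### Appendix A.4. The Least Favorable Contamination

Let $X$ be a stationary diffusion with smooth drift. Fix $\eta\in(0,1/4)$ and a closed curve of length $L$ and circulation $A>0$. Split the curve into two arcs of length $L/2$ with the same initial point and the same final point. Let $A_+$ and $A_-$ be the integrals of $\omega$ along them, labelled so that $A_+-A_-=A$.

**Lemma 10** *There is an integer $N$ such that, for all small $\tau$, there are smooth functions $u_\pm$ of $(X(k\tau/N))_{k=0}^N$, with values in $[0,1]$, that satisfy the following.*

*(I.) Both have the same conditional mean $w$ given $(X(0),X(\tau))$, and $\rho:=Ew\ge\exp\{-(1+\eta)L^2/(8\tau)\}$.*

*(II.) $E\big[u_\pm\,|\omega[0,\tau]-A_\pm|\big]\le\eta A\rho$.*

*(III.) For Brownian motion, their Lipschitz constants are $O(1/\tau)$.*

*Proof.* Place $N+1$ equally spaced points $z_k^\pm$ along each arc. For each point, choose a smooth cutoff with values in $[0,1]$ that equals one near the point and vanishes at distance $N^{-2}$ and beyond. Let $\chi_0(x_0,x_N)$ be the product of the cutoffs at the two common endpoints. Let $\chi_\pm(x_1,\dots,x_{N-1})$ be the products at the interior points.

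Put $\chi^*_\pm=E[\chi_\pm\mid X(0),X(\tau)]>0$ and

$$u_\pm=\frac{\chi_0\,\chi_\pm}{1+\chi^*_\pm/\chi^*_\mp}.$$

Both conditional means equal

$$w=\frac{\chi_0\,\chi^*_+\chi^*_-}{\chi^*_++\chi^*_-}\ge\tfrac12\chi_0\min(\chi^*_+,\chi^*_-).$$

On the supports, consecutive points are within $L/(2N)+2N^{-2}$ of each other. By (H2), on the support of $\chi_0$,

$$p_\tau(x_0,x_N)\,\chi^*_\pm=\int\chi_\pm\prod_{k=1}^Np_{\tau/N}(x_{k-1},x_k)\,dx_1\cdots dx_{N-1}\ge\exp\Big\{-\frac{(L/2+2/N)^2+o(1)}{2\tau}\Big\}.$$

Integrating over the endpoints proves (I.) for large $N$.

On the support of $u_\pm$, (3.1) gives $\sum G(x_{k-1},x_k)=A_\pm+O(1/N)$. For large $N$ we thus have $|\omega[0,\tau]-A_\pm|\le\eta A/4+W$ there, with $W$ as in Lemma 9 (II.). The expectation in (II.) is at most

$$\tfrac34\eta A\rho+E(W-\eta A/2)_+\le\tfrac34\eta A\rho+C_Ne^{-c_0N\eta A/(2\tau)}.$$

The last term is $o(\rho)$ if $c_0N\eta A>L^2/2$. This proves (II.).

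For Brownian motion, (H3) and the integral formula above give $|\nabla\log\chi^*_\pm|\le C_N/\tau$. This implies (III.). $\square$

*Swaps.* Divide $[0,T]$ into $n_\tau=\lfloor T/\tau\rfloor$ intervals of length $\tau$ and a remainder. Let $0\le s\le1/2$. Given $X$, treat the intervals independently. With probability $su_-$, replace the piece of path by a draw from the bridge law with the same endpoints, reweighted by $u_+/w$. For $s<0$, use $|s|$ and exchange the roles of $u_+$ and $u_-$. Call the resulting path $X^s$.

Let $u_j$ be the value of $u=u_+-u_-$ on the $j$-th interval. The pieces of $X$ are conditionally independent given their endpoints. Hence

$$\frac{d\,\mathrm{Law}(X^s)}{d\,\mathrm{Law}(X)}=\prod_{j=1}^{n_\tau}(1+su_j).\tag{5}$$

Given the endpoints, the swaps are independent events with probabilities $|s|w_j$. Exponential mixing gives $\operatorname{Var}\sum w_j\le Cn_\tau\rho/\tau$. The number $\mathcal N$ of swaps therefore satisfies

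$$E\mathcal N=n_\tau|s|\rho,\qquad\operatorname{Var}\mathcal N\le(1+C|s|/\tau)E\mathcal N,\qquad\bar d(\mathbf X,\mathbf X^s)\le\mathcal N(\tau+\Delta)/T.\tag{6}$$

*Local swaps.* In the parametric model, construct the swaps at $\theta_0$. Keep $\tau$ fixed and take $s=r'/(\rho\sqrt T)$ with $|r'|<r$. By (6), $\bar d(\mathbf X,\mathbf X^s)\le r/\sqrt T$ with probability tending to one. Leaving the sample unchanged on the exceptional event gives an element of $\mathcal U(r/\sqrt T)$. This modification has no effect on any limit below.

The $u_j$ are bounded, stationary and ergodic martingale differences. With $U_T=\sum u_j/(\rho\sqrt T)$, the logarithm of (5) is

$$r'U_T-\tfrac12r'^2\varsigma^2+o_P(1),\qquad\varsigma^2=\frac{Eu^2}{\rho^2\tau}\le\frac2{\rho\tau}.\tag{7}$$

The vector $(\Lambda_T,Z_T,U_T)$ has a centered normal limit $(\Lambda,Z,U)$. By Lemma 10,

$$\gamma_\tau:=EZU=\frac{E[uM(\tau)]}{\rho\tau}\quad\text{satisfies}\quad\Big|\gamma_\tau-\frac A\tau\Big|\le\frac{2\eta A}\tau+\operatorname{osc}q.\tag{8}$$

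### Appendix A.5. Proof of Theorem 6

Apply Proposition 5 with $a=\gamma/(K+3\eta)$ and let $\eta\downarrow0$. This shows that the upper limit is at most $-1/K$.

For the converse, take a regular estimator with sensitivity at most $\gamma$ whose limit law has a finite second moment. Choose $\tau$ by $(1-2\eta)A/\tau=\gamma+1+\operatorname{osc}q$. For large $\gamma$, Lemma 10 applies and (8) gives $\gamma_\tau\ge\gamma+1$.

Along a subsequence, $\sqrt T(\hat\vartheta(\mathbf X)-c'\theta_0)$ converges in law jointly with $(\Lambda_T,U_T)$, to a variable $\hat Z$. Regularity and Le Cam's third lemma give

$$E[\hat Ze^{h'\Lambda-h'\mathcal Ih/2}]=E\hat Z+c'h.$$

Differentiating at $h=0$ yields $E\hat Z\Lambda=c$. Hence $E\hat Z^2=v_0+E(\hat Z-Z)^2$.

Apply the third lemma also to (7). Compare the means of the truncated, normalized estimator at $\mathbf X^s$ and at $\mathbf X$, and then remove the truncation. This gives

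$$\big|E[\hat Z(e^{r'U-r'^2\varsigma^2/2}-1)]\big|\le B(r),\qquad0<r'<r.$$

Let $r'\uparrow r$, divide by $r$, and let $r\downarrow0$. We obtain $|E\hat ZU|\le\gamma$, so $E(Z-\hat Z)U\ge1$. By the Cauchy–Schwarz inequality and (7),

$$E\hat Z^2-v_0\ge\varsigma^{-2}\ge\rho\tau/2.$$

The right side does not depend on the estimator. Lemma 10 (I.) now gives

$$\liminf_{\gamma\to\infty}\frac1\gamma\log\{V(\gamma)-v_0\}\ge-\frac{1+\eta}{1-2\eta}\cdot\frac{L^2}{8A}.$$

Let $\eta\downarrow0$ and optimize over the curve. $\square$

### Appendix A.6. Proof of Theorem 7

*Upper bound.* By contiguity, (3.5) also holds under $\theta_T$. Let $v$ be the limiting variance of $\hat\vartheta_a$, and put $\gamma=(K+3\eta)a$. The risk of $\hat\vartheta_a$ is at most

$$v+2r\gamma\sqrt{2v/\pi}+r^2\gamma^2.$$

For $a=\log(1/r)/(1-\eta)$ we have $v=v_0+O(r)$. Since $\eta$ is arbitrary, the upper bound follows.

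*Lower bound.* Choose $\tau$ by $(1+2\eta)L^2/(8\tau)=\log(1/r)$. For small $r$, (7) and Lemma 10 (I.) give $\varsigma^2\le1/r$. Put $r'=(1-\eta)r$, $s=r'/(\rho\sqrt T)$ and $\lambda=r'\gamma_\tau$. By (8), $\lambda=O(r\log(1/r))$.

For $\sigma=\pm1$, under $\theta_0$,

$$Z_T(X^{\sigma s})-Z_T(X)\to\sigma\lambda\quad\text{in probability}.\tag{9}$$

Indeed, the mean tends to $\sigma\lambda$ by (5) and (8). The difference is $T^{-1/2}$ times a sum of $n_\tau$ exponentially mixing terms with second moments $O(s)$, so its variance tends to zero.

Let $\zeta$ be a smooth odd function with bounded derivatives and $\sup|\zeta|<1$. For $t\in\mathbb R$ take $h=t\mathcal I^{-1}c/v_0$. Then $c'h=t$, and the log-likelihood ratio is $tZ_T/v_0-t^2/(2v_0)+o_P(1)$. Under this parameter, contaminate the sample as follows: draw $\sigma$ with probabilities $\frac12\{1+\sigma\zeta(Z_T-t)\}$, and report $\mathbf X^{\sigma s}$.

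Take any estimator. Along a subsequence, $\sqrt T(\hat\vartheta(\mathbf X)-c'\theta_0)$ has a limit $\hat Z\in[-\infty,\infty]$ under $\theta_0$, jointly with $(Z,U)$. By (7), (9), the third lemma and Fatou's lemma, its limiting risk at $t$, as $H\to\infty$, is at least

$$\sum_{\sigma=\pm1}E\Big[(\hat Z-t)^2\,e^{\sigma r'U-r'^2\varsigma^2/2}\,e^{t(Z-\sigma\lambda)/v_0-t^2/(2v_0)}\,\frac{1+\sigma\zeta(Z-\sigma\lambda-t)}2\Big].$$

Write $U^\perp=U-\gamma_\tau Z/v_0$, with variance $\varsigma_\perp^2\le\varsigma^2$, and let $\varphi$ be the $N(0,v_0)$ density. The last display is the risk of a randomized estimator of $t$ based on $(Z,U^\perp)$ in the following location model. The sign $\sigma$ is uniform and unobserved. Given $\sigma$, the variable $U^\perp$ is $N(\sigma r'\varsigma_\perp^2,\varsigma_\perp^2)$, and independently $Z-t-\sigma\lambda$ has density $(1+\sigma\zeta)\varphi$.

Given $U^\perp$, the density of $Z-t$ in this model is

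$$z\mapsto\sum_\sigma\frac{1+\sigma\xi}2\,\big((1+\sigma\zeta)\varphi\big)(z-\sigma\lambda),\qquad\xi=\tanh(r'U^\perp).$$

Let $i(\lambda,\xi)$ be its Fisher information for location. The ratio of the two component densities lies between $e^{-C(1+|z|)}$ and $e^{C(1+|z|)}$. Dominated convergence therefore shows that $i$ is $C^2$ on $[-1,1]^2$. The reflection $z\mapsto-z$ shows that $i$ is even in $\xi$.

At $(\lambda,\xi)=(0,0)$, the $\lambda$-derivative of the density is $-(\zeta\varphi)'$. Consequently,

$$i(\lambda,\xi)=\frac1{v_0}-\frac{2\lambda}{v_0^2}\int z\zeta(z)\varphi(z)\,dz+O(\lambda^2+\xi^2).$$

Here $\lambda^2=O(r)$ and $E\xi^2\le r^2(\varsigma^2+r^2\varsigma^4)\le2r$.

The van Trees inequality with increasingly diffuse priors bounds the maximal risk below by $1/Ei(\lambda,\xi)$; see Gill and Levit (1995). Hence

$$\mathcal R(r)\ge v_0+2\lambda\int z\zeta\varphi\,dz-O(r).$$

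By (8) and the choice of $\tau$,

$$\lambda\ge\frac{(1-\eta)(1-2\eta)}{1+2\eta}\cdot\frac{8A}{L^2}\,r\log(1/r)-O(r).$$

As $\zeta$ approaches the sign function, the integral tends to $\sqrt{2v_0/\pi}$. First let $r\downarrow0$, and then optimize over $\zeta$, $\eta$ and the curve. $\square$

### Appendix A.7. Proof of Theorem 8

*Upper bound.* Take $a=\log(1/\epsilon)/(1-\eta)$. Since $\eta<1/4$ and $\Delta\le\epsilon^4$, we have $m\Delta\to0$. The window length $t_1=m\nu\Delta$ therefore tends to one. Put $\hat{\mathcal J}=\bar F/t_1$. Its error has three parts.

First, by (3.4), contamination changes $\hat{\mathcal J}$ by at most $(1+o(1))(K+2\eta)a\epsilon$.

Second, the class $\mathcal X(\beta_0)$ is stable under time shifts. By Proposition 4 (II.), replacing $F$ on each clean window by the line integral over that window costs $O(e^{-(1-\eta)a})=O(\epsilon)$ in $L^1$.

Third, the resulting average is $(T+O(1))^{-1}$ times an integral of $\omega\circ dX$ with a deterministic weight in $[0,1]$. This weight equals one on $[1,T-1]$. The average thus differs from $\mathcal J_T$ by $O(1/T)=O(\epsilon)$ in $L^1$.

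Since $\eta$ is arbitrary, the upper bound follows.

*Lower bound.* Let $X$ be stationary Brownian motion. Choose $\tau$ by $(1+2\eta)L^2/(8\tau)=\log(1/\epsilon)$, and put $s=(1-\eta)\epsilon/\rho$. By Lemma 10 (I.), $s\le\epsilon^{\eta/(1+2\eta)}=o(\tau)$.

We first show that $X^{\pm s}\in\mathcal X(\beta_0)$. Each $u_j$ has conditional mean zero at the start of its interval. Between consecutive multiples of $\tau/N$, the density process of (5) is therefore proportional to $1\pm s\phi(t,X(t))$. Here $\phi$ is the conditional mean of the current $u_j$, with the earlier grid values held fixed.

By Lemma 10 (III.) and at most $N$ applications of (H3), $|\nabla\phi|\le C/\tau$. Girsanov's theorem shows that $X^{\pm s}$ has drift $\pm s\nabla\phi/(1\pm s\phi)$ in its own filtration. This drift is $O(s/\tau)=o(1)$, and so is eventually bounded by $\beta_0$.

Construct $X^s$ and $X^{-s}$ from the same $X$. Their swap counts have common mean

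$$\bar{\mathcal N}=(1+o(1))(1-\eta)\epsilon T/\tau\to\infty.$$

Let $\mathcal E$ be the event that both counts lie between $(1-\eta)\bar{\mathcal N}$ and $(1+\eta)\bar{\mathcal N}$. By (6), $P(\mathcal E)\to1$. Since $\Delta/\tau\to0$, (6) also gives $\bar d(\mathbf X^{\pm s},\mathbf X)\le\epsilon$ on $\mathcal E$ for small $\epsilon$.

Contaminate each of $\mathbf X^s$ and $\mathbf X^{-s}$ by reporting $\mathbf X$ on $\mathcal E$, and leave it unchanged otherwise. On $\mathcal E$ the two reported samples coincide. The sum of the two risks of any estimator is therefore at least

$$E\big[\{\mathcal J_T(X^s)-\mathcal J_T(X^{-s})\}1_{\mathcal E}\big].$$

Each swap changes the line integral by $\pm A$ up to an error. By Lemma 10 (II.), applied to the removed and the inserted pieces, the absolute errors have total mean at most $2\eta A\bar{\mathcal N}$ for each sign. Hence

$$\mathcal M\ge\frac{A\bar{\mathcal N}}T\{(1-\eta)P(\mathcal E)-2\eta\}=\Big\{\frac{(1-\eta)(1-3\eta)}{1+2\eta}+o(1)\Big\}\frac{8A}{L^2}\,\epsilon\log(1/\epsilon).$$

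Let $\eta\downarrow0$ and optimize over the curve. $\square$

## References

Barick, S. (2026). "Robust inferential methodology for multidimensional diffusion processes," arXiv:2603.13542.

Flandoli, F., Gubinelli, M., Giaquinta, M. and Tortorelli, V. M. (2005). "Stochastic currents," *Stochastic Processes and their Applications*, 115:1583–1601.

Gill, R. D. and Levit, B. Y. (1995). "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1:59–79.

Hampel, F., Ronchetti, E., Rousseeuw, P. and Stahel, W. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York.

Hsu, E. P. (2002). *Stochastic Analysis on Manifolds*. American Mathematical Society, Providence.

Iverson, V., Kamath, G., Mouzakis, A. and Smith, A. (2026). "Robust statistical estimators with bounded empirical sensitivity," arXiv:2605.21860.

Kasiviswanathan, S. P., Nissim, K., Raskhodnikova, S. and Smith, A. (2013). "Analyzing graphs with node differential privacy," *Theory of Cryptography Conference*, 457–476.

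Künsch, H. (1984). "Infinitesimal robustness for autoregressive processes," *Annals of Statistics*, 12:843–863.

La Vecchia, D. and Trojani, F. (2010). "Infinitesimal robustness for diffusions," *Journal of the American Statistical Association*, 105:703–712.

Ledoux, M., Qian, Z. and Zhang, T. (2002). "Large deviations and support theorem for diffusion processes via rough paths," *Stochastic Processes and their Applications*, 102:265–283.

Lee, S. and Song, J. (2013). "Minimum density power divergence estimator for diffusion processes," *Annals of the Institute of Statistical Mathematics*, 65:213–236.

Li, P. and Yau, S.-T. (1986). "On the parabolic kernel of the Schrödinger operator," *Acta Mathematica*, 156:153–201.

Martin, R. D. and Yohai, V. J. (1986). "Influence functionals for time series," *Annals of Statistics*, 14:781–818.

McShane, E. J. (1934). "Extension of range of functions," *Bulletin of the American Mathematical Society*, 40:837–842.

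Molchanov, S. A. (1975). "Diffusion processes and Riemannian geometry," *Russian Mathematical Surveys*, 30:1–63.

Nakagawa, T. and Shimizu, Y. (2026). "Robust estimation via γ-divergence for diffusion processes," arXiv:2603.04752.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer, New York.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Varadhan, S. R. S. (1967). "On the behavior of the fundamental solution of the heat equation with variable coefficients," *Communications on Pure and Applied Mathematics*, 20:431–455.

Yoshida, N. (1988). "Robust M-estimators in diffusion processes," *Annals of the Institute of Statistical Mathematics*, 40:799–820.

Zhang, L. (2006). "Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach," *Bernoulli*, 12:1019–1043.
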